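\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfy}{\bm{y}}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\begin{document}

\title{Two-Dimensional Reed-Solomon Codes of Order-Optimal Field Size at Every Insertion-Deletion Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-dimensional Reed-Solomon (RS) code of length $n$ corrects at most $n-3$ insertion and deletion (ins-del) errors, and the smallest field that allows this has size $\Theta(n^3)$. We show that giving up a single error lowers the field size to $\Theta(n^2)$. For every prime power $r\equiv 3 \pmod 4$, $r\ge 11$, we give a code of length $n=(r-1)/2$ over $\F_{r^2}$ that corrects $n-4$ errors. The order $n^2$ is optimal even among non-linear codes of the same rate. More generally, for all $4\le \ell\le n$, the smallest field over which an $[n,2]$ RS code corrects $n-\ell$ ins-del errors has size $\Theta(n+(n/\ell)^2)$. This order is attained by explicit codes over square fields of any fixed characteristic. Their decoders are deterministic and use $O(n)$ field operations and table lookups in the worst case, together with $O(n\log n)$ integer comparisons when $\ell\ge 13$.
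\end{abstract}

\section{Introduction}
Insertions and deletions, which are common in DNA storage, leave the receiver unsure of the position of every symbol it reads. This is especially costly for linear codes, which can correct far fewer such errors than the Singleton bound suggests.

\begin{theorem}[Half-Singleton bound \cite{CGHL}]
A linear $[n,k]_q$ code with $n\ge 2k-1$ corrects at most $n-2k+1$ ins-del errors.
\end{theorem}

Con, Shpilka and Tamo \cite{CST23} proved that Reed-Solomon codes with suitable evaluation points meet this bound. We work in dimension two.

\begin{definition}
Let $\bm\alpha=(\alpha_1,\dots,\alpha_n)$ be a vector of distinct elements of $\F_q$. The $[n,2]_q$ RS code with evaluation vector $\bm\alpha$ consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$, where $f(x)=m_1+m_2x$ and $m_1,m_2\in\F_q$.
\end{definition}

The largest radius, $n-3$, is well understood. It requires $q=\Omega(n^3)$ \cite{CST23}, and explicit codes with $q=O(n^3)$ exist \cite{CST24}. Singhvi \cite{Singhvi} decoded one of these codes from $n-3$ deletions with $O(n)$ field operations, so at this radius neither the field size nor the decoding time can be improved by more than a constant factor. This leaves the question of how much of the cubic field size is the price of the last few errors, and whether fast decoding survives over smaller fields.

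As in \cite{Singhvi}, we count field operations and lookups in precomputed tables. Elements of $\F_{r^2}$ are stored as pairs over $\F_r$, so the map $x\mapsto x^r$ costs $O(1)$ operations. The tables are static, and hence support worst-case constant-time lookups \cite{FKS}.

\paragraph*{\textbf{Scope of this work}} We determine the smallest field size, up to a constant factor, at every remaining radius, and we attain it with linear-time decoding.

\begin{theorem}[Informal]\label{thm:informal}
For $4\le\ell\le n$, the smallest $q$ for which an $[n,2]_q$ RS code corrects $n-\ell$ ins-del errors is $\Theta(n+(n/\ell)^2)$. This order is attained by an explicit code whose deterministic decoder uses $O(n)$ field operations and lookups, and, for $\ell\ge13$, also $O(n\log n)$ integer comparisons.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The main case is $\ell=4$. Allowing the decoder four symbols instead of three saves a factor of order $n$ in the field size, and allowing it any larger constant number saves only a further constant factor. The table summarizes the situation. Its last column concerns a channel that may also permute the coordinates; there we give a fast decoder only for $\ell\le 12$.

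\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Radius $n-\ell$ & Smallest field size & With permutations\\
\hline
$\ell=3$ (known \cite{CST23,CST24,Con}) & $\Theta(n^3)$ & $\Theta(n^3)$\\
$\ell=4$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
$4\le\ell\le\sqrt n$ & $\Theta(n^2/\ell^2)$ & $\Theta(n^2/\ell)$\\
$\max\{4,\sqrt n\}\le\ell\le n$ & $\Theta(n)$ & $\Theta(n^2/\ell)$\\
\hline
\end{tabular}
\end{center}

The idea is geometric. Regard $\F_{r^2}$ as a plane over $\F_r$. A non-constant message $f$ acts on this plane as a similarity. If the evaluation points lie on a conic, then the symbols of the codeword lie on a similar conic, and five symbols determine it. Four symbols do not suffice in general, since two similar conics can meet in four points. However, the parameters of these four points satisfy a multiplicative identity, and we keep a constant fraction of the conic on which the identity has no solution.

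\paragraph*{\textbf{Outline}} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up notation and a local decoding condition. Section~\ref{sec:algo} contains the constructions and the decoders. Section~\ref{sec:lower} proves the matching lower bounds and assembles the main theorem. Section~\ref{sec:conclusion} lists open problems.

\section{Related Works}\label{sec:related}
\subsection{Field Size of Two-Dimensional RS Codes}
For radius $n-3$, the field size was lowered from exponential \cite{DLTX} to $O(n^5)$ \cite{LX}, then to $O(n^4)$ \cite{CST23}, and finally to $O(n^3)$ \cite{CST24}. The last construction already places the evaluation points on a conic, but inside a cubic extension. Con \cite{Con} showed that it also tolerates permutations. Qiu et al.~\cite{QZLL} obtained length $r+1$ over $\F_{r^3}$ and sharpened the lower bound to $q\ge\binom n3+2$. To our knowledge, the best field size previously available for RS codes of radius $n-4$ was the $O(n^3)$ inherited from these codes.

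At the other extreme, Beelen et al.~\cite{BCGMY} studied full-length codes, where $n=q$. Liu, Tang and Zhou \cite{LTZ} ordered a square field explicitly so that distinct codewords of the full-length code have common subsequences of length only $O(\sqrt q)$. They group the points into blocks lying on curves and apply B\'ezout's theorem. They also proved a lower bound of order $n/\sqrt q$ on this length for projective codes. Construction~\ref{con:confocal} follows their block method, and Proposition~\ref{prop:lower}(a) is a version of their lower bound with explicit constants. For large $\ell$, our contribution is therefore mainly the choice of curves that makes linear-time decoding possible. The case $\ell=4$ needs a further idea, since it lies below the B\'ezout bound for conics.

That idea has two classical sources. The identity behind Construction~\ref{con:hyp} is the Brianchon--Poncelet theorem \cite{BP}: a rectangular hyperbola through the vertices of a triangle passes through its orthocenter. Restricting the parameter of a curve to a coset, so as to avoid special configurations, is a standard way to obtain arcs from cubic curves \cite{Szonyi}.

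\subsection{Decoding Two-Dimensional RS Codes}
The decoder of \cite{Singhvi} locates three received symbols from the ratio of their differences. Fan, Kuijper and Zhu \cite{FKZ} handle $n-3$ ins-del errors in time $O(n^5)$ for every code that can correct them. For the code of \cite{CST24}, Zhang, Sun, Zhang and Ge \cite{ZSZG} handle permutations and ins-del errors in average time $O(n)$. They apply the routine of \cite{Singhvi} to many triples, vote, and test the winners. Algorithm~\ref{alg:global} follows the same plan, with the frequent-items algorithm of Misra and Gries \cite{MG} giving a worst-case bound. All of these earlier decoders work at radius $n-3$, and hence over fields of size $\Omega(n^3)$.

\section{Notations and Preliminaries}\label{sec:prelim}
In our constructions $r$ is a prime power, $q=r^2$, and $\bar x=x^r$. We identify a codeword with its polynomial $f$. Note that a non-constant codeword has $n$ distinct symbols.

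Suppose that a word $\bfy$ of length $N$ arises from a codeword through at most $n-\ell$ ins-del errors, possibly after a permutation. Then $\bfy$ consists of $s$ \emph{surviving} symbols and $t$ \emph{inserted} symbols, where $s+t=N$ and $(n-s)+t\le n-\ell$. Hence
\begin{equation}\label{eq:st}
s\ge \frac{N+\ell}{2},\qquad t\le\frac{N-\ell}{2},\qquad N\le 2n .
\end{equation}

\begin{lemma}\label{lem:crit}
A code of length $n$ corrects $n-\ell$ ins-del errors if and only if no two distinct codewords have a common subsequence of length $\ell$. It corrects them after an arbitrary permutation if and only if no two distinct codewords have $\ell$ symbols in common, counted with multiplicity.
\end{lemma}
\begin{proof}
If two codewords produce the same $\bfy$, then by \eqref{eq:st} at least $\ell$ positions of $\bfy$ are survivors for both. Conversely, the channel can delete everything except $\ell$ common symbols.
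\end{proof}

\subsection{A Local Condition}
All of our codes are analyzed through the following property.

\begin{definition}\label{def:local}
Let $h\ge3$ be a constant, and let $\bm\alpha$ be cut into $B$ consecutive blocks. An \emph{$h$-local decoder} is a deterministic procedure that takes $h$ field elements, makes $O(1)$ field operations and lookups, and returns a polynomial of degree at most one or a failure. It must return $f$ whenever $f$ is non-constant and the input consists of the values of $f$ at $h$ distinct points of one block, in any order.
\end{definition}

Our local decoders fail whenever they would divide by zero or a lookup is unsuccessful.

\begin{lemma}\label{lem:dist}
If an $[n,2]_q$ RS code with $B$ blocks has an $h$-local decoder, then two distinct codewords have at most $(h-1)B^2$ symbols in common, and their common subsequences have length at most $(h-1)(2B-1)$.
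\end{lemma}
\begin{proof}
If one of the codewords is constant, they share at most one symbol. Let $f\ne g$ be non-constant. Block $b$ of $f$ and block $b'$ of $g$ share at most $h-1$ symbols, since on $h$ shared symbols the local decoder would have to return both $f$ and $g$. There are $B^2$ pairs $(b,b')$. Along a common subsequence both $b$ and $b'$ are non-decreasing, so at most $2B-1$ pairs occur.
\end{proof}

\section{Our Constructions and Decoding Algorithms}\label{sec:algo}
We first treat four symbols in the setting where the argument is shortest and the constant is best. We then give a construction for every radius and every characteristic. The last subsection turns any local decoder into a decoder for ins-del errors.

\subsection{Four Symbols on a Rectangular Hyperbola}
Let $r\equiv3\pmod 4$. Then $-1$ is not a square in $\F_r$, and $\F_q=\F_r(i)$ with $i^2=-1$. For $X,Y\in\F_r$, write $\im(X+iY)=Y$.

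\begin{construction}\label{con:hyp}
Let $r\equiv 3\pmod4$ be a prime power and let $4\le n\le (r-1)/2$. Take distinct non-zero squares $\delta_1,\dots,\delta_n$ of $\F_r$, and set
\[
\alpha_j=\delta_j+\frac{i}{\delta_j}\in\F_{r^2}.
\]
These points form a single block.
\end{construction}

\begin{example}
For $r=11$ we may take $\bm\alpha=(1+i,\ 3+4i,\ 4+3i,\ 5+9i,\ 9+5i)$. For $r=2003$ we get length $1001$ over a field with about $4\cdot10^6$ elements. Radius $n-3$ at this length needs more than $1.6\cdot10^8$ elements.
\end{example}

The elements $\alpha_j^2$ are non-zero and distinct, because $\alpha_j=-\alpha_{j'}$ would give $\delta_j=-\delta_{j'}$. We store them in a table. Every evaluation point satisfies $\im(\alpha_j^2)=2$, so the symbols of a non-constant codeword lie on a curve $\im(Ay^2+Ey)+C=0$. Such curves form a five-dimensional space over $\F_r$. The decoder fits one through the four symbols and reads off the message.

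\begin{algorithm}[H]
\caption{Four-Symbol Local Decoder}\label{alg:four}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Symbols $y_1,\dots,y_4$, and the table $\alpha_j^2\mapsto j$}
\Output{A polynomial of degree at most one}
Find a non-zero $(A,E,C)\in\F_q\times\F_q\times\F_r$ with $\im(Ay_u^2+Ey_u)+C=0$ for $u=1,\dots,4$.\;
Set $\mu=-E/(2A)$ and $\sigma=(\im(A\mu^2)-C)/(2A)$.\;
Look up $\kappa$ with $\alpha_\kappa^2=(y_1-\mu)^2/\sigma$.\;
\Return $\mu+\frac{y_1-\mu}{\alpha_\kappa}\,x$.
\end{algorithm}

\begin{theorem}\label{thm:hyp}
Algorithm~\ref{alg:four} is a $4$-local decoder for Construction~\ref{con:hyp}. Consequently, the code corrects $n-4$ ins-del errors, even after an arbitrary permutation.
\end{theorem}
\begin{proof}
Step 1 is a homogeneous system of four linear equations in five unknowns over $\F_r$. It has a non-zero solution, which is found in $O(1)$ operations.

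Let $f(x)=m_1+m_2x$ with $m_2\ne0$, and let $y_u=f(\alpha_{\kappa_u})$ for distinct $\kappa_1,\dots,\kappa_4$. Substituting $y=f(x)$ gives
\[
\im(Ay^2+Ey)+C=\im(A'x^2+E'x)+C',
\]
where $A'=Am_2^2$, $E'=m_2(2Am_1+E)$ and $C'=C+\im(Am_1^2+Em_1)$. Write $A'=a_1+ia_2$ and $E'=e_1+ie_2$ with coefficients in $\F_r$. Put $x=\delta+i/\delta$ and multiply by $\delta^2$. We find that the four elements $\delta_{\kappa_u}$ are roots of
\begin{equation}\label{eq:quartic}
a_2\delta^4+e_2\delta^3+(2a_1+C')\delta^2+e_1\delta-a_2 .
\end{equation}
If $a_2\ne0$, these are all the roots of \eqref{eq:quartic}, and so
\[
\delta_{\kappa_1}\delta_{\kappa_2}\delta_{\kappa_3}\delta_{\kappa_4}=-1 .
\]
This is impossible, as the left side is a square and the right side is not. Hence $a_2=0$. Now \eqref{eq:quartic} has degree at most three and four roots, so it vanishes identically. Thus $(A',E',C')=\rho(1,0,-2)$ for some $\rho\in\F_r$, which means
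\[
A=\rho/m_2^2,\qquad E=-2Am_1,\qquad C=\im(Am_1^2)-2\rho .
\]
Since $(A,E,C)\neq0$, we have $\rho\ne0$. Step 2 therefore gives $\mu=m_1$ and $\sigma=m_2^2$, Step 3 gives $\kappa=\kappa_1$, and the output is $f$. The last claim follows from Lemmas~\ref{lem:crit} and~\ref{lem:dist}.
\end{proof}

\subsection{Confocal Conics}
To lengthen the code over the same field we use several conics, one for each block. We choose them with common foci $\pm2$. The decoder can then compute the message from the equation of a received conic without knowing which block it came from.

\begin{construction}\label{con:confocal}
Let $r$ be any prime power and let $\omega$ generate $\F_{r^2}^*$. Let $1\le B\le r/4$ and $L=\lfloor (r-1)/2\rfloor$. Block $b$, for $1\le b\le B$, consists of the points
\[
z_{b,j}+z_{b,j}^{-1},\qquad z_{b,j}=\omega^{\,b+(r+1)j},\qquad j=0,1,\dots,L-1 .
\]
List the blocks one after another, each by increasing $j$. For $n\le BL$, let $\bm\alpha$ consist of the first $n$ points.
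\end{construction}

\begin{lemma}\label{lem:squares}
The squares of the $BL$ points are non-zero and distinct.
\end{lemma}
\begin{proof}
Let $z=z_{b,j}$ and $z'=z_{b',j'}$. We have $(z+z^{-1})^2=z^2+z^{-2}+2$, so the two squares agree only if $z^2z'^2=1$ or $z^2=z'^2$. The first equality forces $r+1$ to divide $2(b+b')$, which lies between $1$ and $r$. So it never holds. Taking $z'=z$, this also shows $z^2\ne-1$, that is, $z+z^{-1}\neq0$. The second equality forces $r+1$ to divide $2(b-b')$, so $b=b'$. Then $r-1$ divides $2(j-j')$, so $j=j'$.
\end{proof}

Put $\theta_b=\omega^{b(r-1)}$ and $\tau_b=\theta_b+\theta_b^{-1}$. Then $\bar z_{b,j}=\theta_bz_{b,j}$ and $\bar\theta_b=\theta_b^{-1}$, so $\tau_b\in\F_r$. Since $0<2b<r+1$, we have $\theta_b^2\ne1$, and hence $\tau_b^2-4=(\theta_b-\theta_b^{-1})^2\ne0$. Define
\[
Q_b(X,Y)=X^2-\tau_bXY+Y^2+\tau_b^2-4 .
\]
For $P\in\F_q[X,Y]$, define the Laurent polynomial
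\[
P^{(b)}(Z)=P\bigl(Z+Z^{-1},\ \theta_bZ+\theta_b^{-1}Z^{-1}\bigr).
\]
If $x=z_{b,j}+z_{b,j}^{-1}$, then $P(x,\bar x)=P^{(b)}(z_{b,j})$.

\begin{lemma}\label{lem:restrict}
Let $P\in\F_q[X,Y]$ have degree at most two. If $P^{(b)}\ne0$, then it has at most $2\deg P$ roots in $\F_q^*$. Moreover, $P^{(b)}=0$ if and only if $P$ is a scalar multiple of $Q_b$.
\end{lemma}
\begin{proof}
The first claim holds because $Z^{\deg P}P^{(b)}$ is a polynomial of degree at most $2\deg P$. Since $\theta_b^2\ne1$, the two expressions substituted for $X$ and $Y$ span the same space as $Z$ and $Z^{-1}$. Thus $P\mapsto P^{(b)}$ maps a six-dimensional space onto the span of $Z^{-2},\dots,Z^2$, and its kernel has dimension one. Expanding shows that $Q_b^{(b)}=0$.
\end{proof}

Let $\cV$ be the six-dimensional $\F_r$-space of polynomials
\begin{equation}\label{eq:V}
P=AX^2+DXY+\bar AY^2+EX+\bar EY+C,\qquad A,E\in\F_q,\quad C,D\in\F_r .
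\end{equation}
We say that $P$ \emph{vanishes at} $y\in\F_q$ if $P(y,\bar y)=0$. This is one $\F_r$-linear condition on $P\in\cV$. For $f(x)=m_1+m_2x$ with $m_2\ne0$, the substitution $P\mapsto P(m_1+m_2X,\bar m_1+\bar m_2Y)$ is a linear bijection of $\cV$ that preserves degrees. The preimage of $Q_b$ under it is
\[
Q_{b,f}=Q_b\Bigl(\frac{X-m_1}{m_2},\ \frac{Y-\bar m_1}{\bar m_2}\Bigr).
\]

\begin{lemma}\label{lem:five}
Let $f(x)=m_1+m_2x$ be non-constant.
\begin{enumerate}
\item[(a)] The members of $\cV$ that vanish at the values of $f$ at five given distinct points of block $b$ are exactly the polynomials $\rho Q_{b,f}$ with $\rho\in\F_r$.
\item[(b)] Let $P=\rho Q_{b,f}$ with $\rho\in\F_r^*$, written as in \eqref{eq:V}. Then $D^2=\tau_b^2A\bar A$, the element $\Delta=D^2-4A\bar A$ is non-zero, and
\begin{equation}\label{eq:recover}
m_1=\frac{2\bar AE-D\bar E}{\Delta},\qquad m_2^2=\frac{\bar A\,P(m_1,\bar m_1)}{\Delta}.
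\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the substitution above we may assume $f(x)=x$. If $P$ vanishes at the five points, then $P^{(b)}$ has five roots, so $P=\rho Q_b$ by Lemma~\ref{lem:restrict}. The coefficients of $X^2$ and $Y^2$ give $\rho=\bar\rho$. The converse holds because $Q_b^{(b)}=0$.

(b) We have $A=\rho/m_2^2$ and $D=-\rho\tau_b/(m_2\bar m_2)$. Hence $D^2=\tau_b^2A\bar A$ and $\Delta=(\tau_b^2-4)A\bar A\ne0$. The linear terms of $P$ give $E=-2Am_1-D\bar m_1$ and $\bar E=-2\bar A\bar m_1-Dm_1$, so $2\bar AE-D\bar E=\Delta m_1$. Finally $P(m_1,\bar m_1)=\rho(\tau_b^2-4)$, and therefore $\bar AP(m_1,\bar m_1)/\Delta=\rho/A=m_2^2$.
\end{proof}

\begin{algorithm}[H]
\caption{Five-Symbol Local Decoder}\label{alg:five}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Symbols $y_1,\dots,y_5$, and the table $\alpha_j^2\mapsto j$}
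\Output{A polynomial of degree at most one}
Find a non-zero $P\in\cV$ that vanishes at $y_1,\dots,y_5$.\;
Set $\Delta=D^2-4A\bar A$, $\mu=(2\bar AE-D\bar E)/\Delta$ and $\sigma=\bar AP(\mu,\bar\mu)/\Delta$.\;
Look up $\kappa$ with $\alpha_\kappa^2=(y_1-\mu)^2/\sigma$.\;
\Return $\mu+\frac{y_1-\mu}{\alpha_\kappa}\,x$.
\end{algorithm}

\begin{theorem}\label{thm:confocal}
Algorithm~\ref{alg:five} is a $5$-local decoder for Construction~\ref{con:confocal}. Consequently, the code corrects $n-\ell$ ins-del errors whenever $8B-3\le\ell\le n$. If $4B^2<\ell\le n$, it corrects them after an arbitrary permutation.
\end{theorem}
\begin{proof}
Step 1 solves five linear equations in six unknowns. If the input consists of the values of a non-constant $f$ at five distinct points of one block, then Lemma~\ref{lem:five} gives $\mu=m_1$ and $\sigma=m_2^2$. By Lemma~\ref{lem:squares}, Step 3 finds the position of $y_1$, and the output is $f$. Now apply Lemmas~\ref{lem:crit} and~\ref{lem:dist}.
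\end{proof}

\subsection{Four Symbols in Every Characteristic}
Construction~\ref{con:hyp} excludes, among others, all binary fields. For a general conic, the product of the four intersection parameters is no longer constant. It becomes constant once we multiply the parameters on \emph{both} conics. As a result, a short enough prefix of Construction~\ref{con:confocal} is determined by four symbols.

\begin{theorem}\label{thm:anychar}
Let $r$ be any prime power and let $4\le n\le r/8$. Then Construction~\ref{con:confocal} with $B=1$ and length $n$ has a $4$-local decoder, with tables of $O(r)$ entries. In particular, it corrects $n-4$ ins-del errors, even after an arbitrary permutation.
\end{theorem}
\begin{proof}
Write $\theta=\theta_1$ and $\tau=\tau_1$, and let $S$ be the set of the $n$ evaluation points.

\emph{Uniqueness.} We first show that non-constant $f$ and $g$ with four common symbols are equal. The map $\varphi=g^{-1}\circ f$, say $\varphi(x)=\lambda x+\nu$, sends four points of $S$ into $S$. Let $z_1,\dots,z_4$ be their parameters, and let $z_1',\dots,z_4'$ be the parameters of their images. Put
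\[
P=Q_1(\lambda X+\nu,\ \bar\lambda Y+\bar\nu)=Q_{1,\varphi^{-1}} .
\]
Then $z_1,\dots,z_4$ are roots of $P^{(1)}$.

Suppose that $P^{(1)}=0$. Then $P=\rho Q_1$ by Lemma~\ref{lem:restrict}, and $\rho\in\F_r^*$ because $0\neq P\in\cV$. Applying \eqref{eq:recover} to both descriptions of $P$ gives $\varphi(x)=\pm x$. As $\varphi$ sends a point of $S$ into $S$, Lemma~\ref{lem:squares} shows that $\varphi$ is the identity.

So assume that $\varphi$ is not the identity. Then $Z^2P^{(1)}$ is a non-zero polynomial of degree at most four with the four roots $z_1,\dots,z_4$. Its coefficient of $Z^4$ is
\[
\lambda^2-\tau\theta\lambda\bar\lambda+\theta^2\bar\lambda^2=(\lambda-\bar\lambda)(\lambda-\theta^2\bar\lambda),
\]
which must be non-zero, and its constant term is $(\lambda-\bar\lambda)(\lambda-\theta^{-2}\bar\lambda)$. With $v=\lambda/\bar\lambda$ we obtain the first formula below. The second is the same formula for $\varphi^{-1}$, which replaces $v$ by $v^{-1}$:
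\[
z_1z_2z_3z_4=\frac{v-\theta^{-2}}{v-\theta^{2}},\qquad
z_1'z_2'z_3'z_4'=\frac{v^{-1}-\theta^{-2}}{v^{-1}-\theta^{2}}=\theta^{-4}\,\frac{v-\theta^{2}}{v-\theta^{-2}} .
\]
Therefore
\begin{equation}\label{eq:eight}
\theta^4\prod_{u=1}^4z_uz_u'=1 .
\end{equation}
Each of the eight parameters is $\omega^{1+(r+1)j}$ with $0\le j\le n-1$. If $J$ is the sum of these eight indices, the left side of \eqref{eq:eight} equals $\omega^{(r+1)(4+J)}$. So $r-1$ divides $4+J$. But $4\le 4+J\le 8n-4<r-1$, a contradiction.

\emph{Decoding.} Let $y_1,\dots,y_4$ be the values of a non-constant $f$ at distinct points of $S$, and let $\cW\subseteq\cV$ be the space of polynomials vanishing at them. Clearly $\dim\cW\ge2$. The full first block has $L\ge5$ points, and by Lemma~\ref{lem:five}(a) one more condition leaves dimension one. Hence $\dim\cW=2$.

Compute a basis $P_1,P_2$ of $\cW$ in which $P_1$ has $D=0$. By Lemma~\ref{lem:restrict}, applied after the substitution given by $f$, no non-zero member of $\cW$ has degree at most one. Thus $P_1$ has $A\ne0$. Also $\tau\ne0$, since $\theta$ has order $r+1>4$. So the quadratic form $G(P)=D^2-\tau^2A\bar A$ is non-zero at $P_1$, while it vanishes at $Q_{1,f}\in\cW$ by Lemma~\ref{lem:five}(b). It follows that $Q_{1,f}$ is proportional to $cP_1+P_2$, where $c\in\F_r$ is a root of the degree-two polynomial $G(cP_1+P_2)$.

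We find the at most two roots in $O(1)$ operations, using tables that invert $c\mapsto c^2$ and, for even $r$, $c\mapsto c^2+c$ on $\F_r$. For each root we run Steps 2--4 of Algorithm~\ref{alg:five} on $cP_1+P_2$. One of the resulting candidates is $f$. We return a non-constant candidate $g$ such that $g^{-1}(y_u)\in S$ for all four $u$. By uniqueness, only $f$ passes this test.
\end{proof}

\subsection{Linear-Time Decoding Algorithm}
With insertions, the decoder does not know which symbols to give to the local decoder. By \eqref{eq:st}, however, more than half of the received symbols are survivors. We will see that a constant fraction of the short windows of $\bfy$ contain $h$ survivors from one block. The message is therefore a frequent output of the local decoder, and only a constant number of candidates have to be tested.

We use the following result of Misra and Gries \cite{MG}. Given a list $\Lambda$ and an integer $K$, one can find with $O(K|\Lambda|)$ equality tests a set of at most $K$ items that contains every item occurring more than $|\Lambda|/(K+1)$ times.

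\begin{algorithm}[H]
\caption{Linear-Time Decoder for Ins-Del Errors}\label{alg:global}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Received word $\bfy=(y_1,\dots,y_N)$, the parameter $\ell$, an $h$-local decoder, and the table $\alpha_j\mapsto j$}
\Output{The transmitted codeword}
If some symbol fills more than half of $\bfy$, return the corresponding constant codeword.\;
Cut $\bfy$ into $W=\lceil N/(4h)\rceil$ consecutive windows of length $4h$, the last possibly shorter.\;
Run the local decoder on every $h$ positions of every window. Let $\Lambda$ be the list of its non-constant outputs.\;
Apply the Misra--Gries algorithm to $\Lambda$ with $K=16\binom{4h}{h}$.\;
\For{each of the at most $K$ resulting polynomials $g$}{
Replace each $y_u$ by the index $j$ with $\alpha_j=g^{-1}(y_u)$, dropping it if there is none.\;
If $B=1$, let the score of $g$ be the number of distinct indices. Otherwise let it be the length of their longest strictly increasing subsequence.\;
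If the score is at least $(N+\ell)/2$, return $(g(\alpha_1),\dots,g(\alpha_n))$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:global}
Let an $[n,2]_q$ RS code with $B$ blocks have an $h$-local decoder, and let $(h-1)(2B-1)<\ell\le n$. Then Algorithm~\ref{alg:global} corrects any $n-\ell$ ins-del errors with $O(n)$ field operations and lookups. If $B>1$, it also makes $O(n\log n)$ integer comparisons. If $B=1$, it runs in $O(n)$ steps in total and remains correct after an arbitrary permutation.
\end{theorem}
\begin{proof}
Let $f$ be the message. If $f$ is constant, its symbol occurs at least $s>N/2$ times. Otherwise, every symbol occurs at most $t+1<N/2$ times, by \eqref{eq:st} and $\ell\ge3$. So Step 1 is correct, and we may assume that $f$ is non-constant.

Call a window \emph{good} if it contains $h$ survivors from one block, and let $W_0$ be the number of good windows. We claim that $W_0\ge W/16$. Our assumption on $\ell$ reads $\ell\ge 2(h-1)(B-1)+h$. If $W=1$, then $s\ge\ell>(h-1)B$, so the only window is good.

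Let $W\ge2$. Along the survivors, both the window and the block are non-decreasing; for $B=1$ this is true after a permutation as well. So at most $W+B-1$ pairs (window, block) contain a survivor. Each such pair contains at most $h-1$ survivors unless its window is good. Hence
\[
s\le (h-1)(W+B-1)+4hW_0 .
\]
On the other hand, \eqref{eq:st} and $N\ge4h(W-1)+1$ give
\[
s\ge 2h(W-1)+(h-1)(B-1)+\frac{h+1}{2}.
\]
Combining the two bounds and using $W\ge2$,
\[
4hW_0\ \ge\ (h+1)W-\frac{3h-1}{2}\ \ge\ \frac{(h+1)W}{4},
\]
which proves the claim.

Every good window contributes $f$ to $\Lambda$, and $|\Lambda|\le\binom{4h}hW$. So $f$ occurs at least $|\Lambda|/K$ times and is retained in Step 4. Its score is at least $s\ge(N+\ell)/2$. The score of any $g\ne f$ counts at most $t$ inserted symbols and, by Lemma~\ref{lem:dist}, at most $\ell-1$ survivors. It is therefore at most $(N-\ell)/2+\ell-1<(N+\ell)/2$, and the algorithm returns $f$.

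Finally, $N\le2n$, and $h$ and $K$ are constants. Step 1 takes $O(N)$ operations, by the Misra--Gries algorithm with one counter followed by a count. Steps 2--4 and the lookups for each candidate also take $O(N)$ operations. Distinct indices are counted with a Boolean array of length $n$. A longest increasing subsequence is found with $O(N\log N)$ comparisons \cite{Fredman}.
\end{proof}

We have not optimized the constants in this decoder. If there are only deletions and $B=1$, it suffices to check whether the first two symbols are equal and, if not, to call the local decoder once.

\section{Optimality of the Field Size}\label{sec:lower}
We now show that the fields used above cannot be shrunk by more than a constant factor. Part (b) below is the usual count of subsequences.

\begin{proposition}\label{prop:lower}
Let $4\le\ell\le n$.
\begin{enumerate}
\item[(a)] If an $[n,2]_q$ RS code corrects $n-\ell$ ins-del errors, then $n<2\ell\lceil\sqrt q\rceil$.
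\item[(b)] If any code with $q^2$ words of length $n$ over an alphabet of size $q\ge2$ corrects $n-4$ ins-del errors, then $(q-2)(q-3)\ge\binom{\lceil n/3\rceil}{4}$. For an RS code the right side can be replaced by $\binom n4$, and by $24\binom n4$ if it also tolerates permutations.
\item[(c)] If an $[n,2]_q$ RS code corrects $n-\ell$ ins-del errors after an arbitrary permutation, then $q\ge1+(n-1)^2/(\ell-2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $w=\lceil\sqrt q\rceil\le q$ and suppose that $n\ge2\ell w$. Cut the first $2\ell w$ evaluation points into consecutive groups $T_1,\dots,T_{2\ell}$ of size $w$. Let $\varphi$ be a uniformly random affine bijection of $\F_q$, and let $X_u=|\varphi(T_u)\cap T_{u+1}|$. The image of two distinct points is a uniform pair of distinct points. With $\eta=w^2/q\ge1$, this gives
\[
\mathbb{E}[X_u]=\eta,\qquad \mathbb{E}[X_u(X_u-1)]=\frac{w^2(w-1)^2}{q(q-1)}\le\eta^2 .
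\]
By the Cauchy--Schwarz inequality, $\Pr[X_u>0]\ge\eta^2/(\eta+\eta^2)\ge1/2$. So some $\varphi$ has $X_u>0$ for at least $\ell$ of the $2\ell-1$ values of $u$. This $\varphi$ is not the identity. The codewords $\varphi(x)$ and $x$ have a common subsequence of length $\ell$, contradicting Lemma~\ref{lem:crit}.

(b) By Lemma~\ref{lem:crit}, at most $q$ codewords contain some symbol four times. Each of the others contains at least $\lceil n/3\rceil$ distinct symbols. It therefore has at least $\binom{\lceil n/3\rceil}4$ different subsequences made of four distinct symbols. No such subsequence belongs to two codewords, so
\[
(q^2-q)\binom{\lceil n/3\rceil}4\le q(q-1)(q-2)(q-3).
\]
In an RS code, each of the $q^2-q$ non-constant codewords has $\binom n4$ such subsequences. With permutations, all $24$ orders of each are counted.

(c) For $\lambda\in\F_q^*$ let $\varphi_\lambda(x)=\lambda(x-\alpha_1)+\alpha_2$, which is not the identity. The codewords $\varphi_\lambda(x)$ and $x$ share the symbol $\alpha_2$, and hence at most $\ell-2$ other symbols. For each pair $(j,j')$ with $j\ne1$ and $j'\ne2$, exactly one $\lambda$ satisfies $\varphi_\lambda(\alpha_j)=\alpha_{j'}$. Thus $(n-1)^2\le(q-1)(\ell-2)$.
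\end{proof}

By part (b), radius $n-4$ needs $q=\Omega(n^2)$ even for non-linear codes with $q^2$ words. Among $[n,2]$ RS codes that also tolerate permutations it needs $q\ge(1-o(1))n^2$, so the length in Construction~\ref{con:hyp} is within a factor $2+o(1)$ of the maximum.

\begin{theorem}[Formal]\label{thm:main}
Let $4\le\ell\le n$.
\begin{enumerate}
\item[(a)] Every $[n,2]_q$ RS code that corrects $n-\ell$ ins-del errors has $q=\Omega(n+(n/\ell)^2)$, with an absolute constant.
\item[(b)] Fix a prime $p$; the constants in this part may depend on $p$. One can construct, deterministically and in time polynomial in $n$, an $[n,2]_q$ RS code of characteristic $p$ with $q=O(n+(n/\ell)^2)$ that corrects $n-\ell$ ins-del errors. Algorithm~\ref{alg:global} decodes it with $O(n)$ field operations and lookups in tables of $O(n)$ entries, and, for $\ell\ge13$, with $O(n\log n)$ further integer comparisons. For $\ell\le12$ the decoder also tolerates an arbitrary permutation.
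\item[(c)] The smallest $q$ for which an $[n,2]_q$ RS code corrects $n-\ell$ ins-del errors after an arbitrary permutation is $\Theta(n^2/\ell)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The evaluation points are distinct, so $q\ge n$. Proposition~\ref{prop:lower}(a) gives $\sqrt q>n/(4\ell)$.

(b) For $\ell=4$, let $r$ be the least power of $p$ with $r\ge8n$, and apply Theorems~\ref{thm:anychar} and~\ref{thm:global}. For $\ell\ge5$, put
\[
B=\min\bigl\{\lfloor(\ell+3)/8\rfloor,\ \lceil\sqrt n\rceil\bigr\},
\]
and let $r$ be the least power of $p$ with $r\ge\max\{4B,\ 2\lceil n/B\rceil+1\}$. Then $B\le r/4$, $n\le BL$ and $8B-3\le\ell$, so Theorems~\ref{thm:confocal} and~\ref{thm:global} apply. Note that $B=1$ when $\ell\le12$. Since $\lfloor(\ell+3)/8\rfloor\ge\ell/12$, we have $n/B\le\max\{12n/\ell,\sqrt n\}$. Together with $B\le\lceil\sqrt n\rceil$, this gives $q=r^2=O(n+(n/\ell)^2)$. In both cases $q=O(n^2)$, so the field, the generator $\omega$ and the tables can be built deterministically in polynomial time.

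(c) The lower bound is Proposition~\ref{prop:lower}(c). For $\ell=4$ the upper bound follows from part (b). For $\ell\ge5$, take $B=\lfloor\sqrt{\ell-1}/2\rfloor=\Theta(\sqrt\ell)$, and choose $r$ as above with $p=2$. Then $4B^2<\ell$, so Theorem~\ref{thm:confocal} applies, and $q=O(\ell+n^2/\ell)=O(n^2/\ell)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For two-dimensional RS codes, a cubic field is needed only at the half-Singleton bound itself. One error below the bound a quadratic field suffices, and from there on the optimal size is $\Theta(n+(n/\ell)^2)$. Decoding with $O(n)$ field operations, shown in \cite{Singhvi} for $n-3$ deletions, is possible over this whole range and in the presence of insertions. Three questions remain.
\begin{enumerate}
\item \textbf{Prime Fields.} Our constructions rely on the subfield $\F_r$. Do $[n,2]$ RS codes of radius $n-O(1)$ exist over prime fields of size $O(n^2)$?
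\item \textbf{The Constant.} At radius $n-4$, the smallest field size lies between $(1/\sqrt{24}-o(1))n^2$ and $(4+o(1))n^2$. The upper bound is Construction~\ref{con:hyp} with $r$ the least prime that is at least $2n+1$ and congruent to $3$ modulo $4$. The correct constant is unknown.
\item \textbf{Higher Dimensions.} Counting subsequences does not exclude $[n,k]$ RS codes of radius $n-2k$ over fields of size $O_k(n^2)$. We have shown that they exist for $k=2$, and we do not know whether they exist for any $k\ge3$.
\end{enumerate}

\end{document}
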